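# Neural Network Approximations of Variational PDEs: Every Isotropic Nonlinearity Brings Back the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Solutions of many linear and semilinear PDEs can be approximated at a cost polynomial in the dimension $d$. Marwah, Lipton, Lu and Risteski began to extend this theory to nonlinear variational PDEs, measuring the error in mean square. We show that for pointwise values the extension fails for every rotation-invariant nonlinearity.

Consider minimizers of $\int\varphi(|\nabla u|)-fu$ on the unit cube with zero boundary data, where $\varphi$ is strictly convex and mildly regular. If $\varphi$ is quadratic, the problem is tractable. For every other $\varphi$ there is a fixed accuracy at which three lower bounds hold:

- Some $f$ of Barron norm $O(d^{3/2})$ forces every uniform approximant of $u$ to have Barron norm $2^{\Omega(d)}$.
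- For data of the same kind, polynomial-size ReLU networks of any depth fail unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.
- Every randomized algorithm needs $2^{\Omega(d)}$ evaluations of $f$ to compute one value of $u$.

This covers the $p$-Laplacian for all $p\ne2$, the prescribed mean curvature equation, and arbitrarily small perturbations of the Dirichlet energy. The proof shows that in high dimension each of these equations solves deterministic optimal control problems in $\Omega(d)$ variables.

## 1 Introduction

Neural networks are attractive as PDE solvers mainly in high dimension, where grids are unaffordable. Theory supports this for linear elliptic equations [3, 5, 6, 14, 17] and for semilinear equations [2, 15].

Marwah, Lipton, Lu and Risteski [18] opened the next class: Euler–Lagrange equations of convex energies, where the nonlinearity reaches the highest derivatives. Their motivating examples include the $p$-Laplacian and non-Newtonian flow. Under a hypothesis on how the Lagrangian acts on Barron functions, they approximate the minimizer to any fixed accuracy by a function whose Barron norm is polynomial in $d$.

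Their error is integrated against Lebesgue measure on the unit cube. All but a fraction $e^{-2t}$ of this measure lies within distance $t/d$ of the boundary, where the solution is prescribed to vanish. Such an estimate therefore says little about values in the interior. For linear and semilinear equations, those values are accessible to Monte Carlo methods. This leads to the question:

*For which variational PDEs can the values of the solution be represented, or computed, without the curse of dimensionality?*

We answer it for Lagrangians $\varphi(|\nabla u|)$. Our main result is that *the Poisson equation is the only one*. The lower bounds hold at an accuracy independent of $d$, which is the regime of [18]. They also hold when the condition number of the energy is arbitrarily close to $1$.

The reason is geometric. In high dimension, the curvature of spheres turns a second-order variational equation into a first-order Hamilton–Jacobi equation. The Hamiltonian is nonlinear precisely when $\varphi$ is not quadratic. In that case the solution takes maxima of its data where the Poisson equation takes averages.

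## 2 Overview of Results

Let $\Omega=(-\frac12,\frac12)^d$, and let $\mathrm{Lip}_0(\Omega)$ be the Lipschitz functions vanishing on $\partial\Omega$.

**Definition 1 (Energy functional and solutions).** For convex $\varphi:[0,\infty)\to[0,\infty)$ and bounded $f$, let
$$\mathcal E(u)=\int_\Omega\big(\varphi(|\nabla u|)-fu\big)\,dx .$$
When $\mathcal E$ is bounded below on $\mathrm{Lip}_0(\Omega)$, a *solution* $u_f$ is any $L^1$ limit of a minimizing sequence from that space. Its value at $x$ is the upper limit of its averages over balls shrinking to $x$.

If $\varphi$ has $p$-growth with $p>1$, this is the usual minimizer in $W_0^{1,p}$. The definition also accommodates the area functional. The Euler–Lagrange equation is
$$-\operatorname{div}\sigma(\nabla u)=f,\qquad \sigma(P)=a(|P|)P,\qquad a(s)=\varphi'(s)/s. \tag{1}$$

**Theorem 1 (Informal).** *If $a$ is not constant, then uniform approximation of the solutions of (1) to a fixed accuracy requires exponentially large two-layer networks, and exponentially many evaluations of $f$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, it also requires superpolynomially large networks at any depth.*

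Here is the heuristic behind the proof. Write $x=(y,w)\in\mathbb R^{m+1}\times\mathbb R^k$ and $\rho=|y|$, and set
$$h(t,r)=a\big(\sqrt{t^2+r^2}\big)\,t .$$
For a function $u(\rho,w)$,
$$-\operatorname{div}\sigma(\nabla u)=\frac m\rho\,h(-\partial_\rho u,|\nabla_wu|)-\operatorname{div}_{(\rho,w)}\sigma(\nabla u).$$
The last term has only $k+1$ summands. If $m/k$ is a large constant, we therefore expect $h(-\partial_\rho u,|\nabla_wu|)\approx\rho f/m$. This is an evolution equation with $-\rho$ as time. Near a slope where $a'\neq0$, it rescales to
$$\partial_\tau v=|\nabla v|^2+V,$$
whose solution maximizes the integral of $V$ over paths, less a kinetic cost. Theorem 5 makes this rigorous, with constants independent of $k$ and $d$.

## 3 Related Work

Network and Barron norm bounds for linear elliptic equations appear in [5, 6, 17]. Probabilistic constructions treat the Poisson equation in mean square [14] and uniformly [3], as well as semilinear equations [2, 15].

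On the negative side, E and Wojtowytsch [9] and Wojtowytsch [23] show that solutions with Barron data need not be Barron functions. Rezaei and Wojtowytsch [20] exhibit variational problems with an energy gap between Barron and Lipschitz functions. These results concern membership in a function class or specially chosen energies. Ours concerns the cost, as $d$ grows, of fixed accuracy for each member of a standard family of convex energies.

The closest work is [18], whose domain, boundary condition and norm on the data we adopt. We know of no published lower bound exponential in $d$ for the $p$-Laplace or prescribed mean curvature equation in this setting.

Several ingredients are borrowed.

- Obtaining parabolic equations from elliptic ones in high dimension is an idea of Perelman, developed by Davey [7]. Guerra's linear counterexample in De Giorgi–Nash theory [13] also converts radial volume growth into a first-order term.
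- We regularize by inf-convolution, as in Lasry and Lions [16]. The kernel is built from the Legendre transform of the Lagrangian, following Cellina's comparison functions [4].
- Lemma 4 combines random parity systems [12] with composition by an inner product gadget [21, 22].
- The bound for deep networks uses Dinur's assignment testers [8] to fix one constraint system for all inputs, in the spirit of [11].
- The query bound ends with the classical hidden-bump argument [19].

The new step is Theorem 5, which places these hard problems inside every nonlinear equation of the form (1).

## 4 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\mathbb B=\{x\in\mathbb R^d:|x|\le\frac14\}$. Differential inequalities for Lipschitz functions are meant in the sense of distributions.

The subdifferential $D^-\psi(X)$ consists of the vectors $P$ with $\psi(X')\ge\psi(X)+P\cdot(X'-X)+o(|X'-X|)$. The superdifferential is $D^+\psi=-D^-(-\psi)$.

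### 4.1 Barron Norms and Networks

**Definition 2 (Spectral Barron norm [1, 18]).** For $g(x)=\sum_{\omega\in\mathbb Z^d}\hat g(\omega)e^{2\pi i\omega\cdot x}$, let
$$\|g\|_{\mathcal B}=\sum_\omega(1+|\omega|)\,|\hat g(\omega)| .$$

This norm is submultiplicative. By Barron's theorem [1], it controls the width of two-layer approximations in $L^2(\nu)$ for every probability measure $\nu$ on $\Omega$.

**Definition 3 (Networks).** A *two-layer network* of width $n$ is a function $a_0+\sum_{j\le n}a_j\varsigma(b_j\cdot x+c_j)$, where $\varsigma$ is $1$-Lipschitz and $|\varsigma(0)|\le1$. A *ReLU network of size $S$* has arbitrary depth and at most $S$ weights, each of modulus at most $2^S$. Biases count as weights.

## 5 Main Result

**Assumption 1.** The function $\varphi$ lies in $C^1[0,\infty)\cap C^2(0,\infty)$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''>0$ on $(0,\infty)$. Near $0$, $\varphi'(s)$ is bounded below by some power of $s$.

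Examples are $s^p/p$ for $1<p<\infty$, the area integrand $\sqrt{1+s^2}-1$, and positive combinations of these.

**Theorem 2 (Main Result).** *Let $\varphi$ satisfy Assumption 1 and not be a multiple of $s^2$. There are $\epsilon_0,c,C>0$, depending only on $\varphi$, such that the following hold for $d\ge C$.*

*(a) There are a trigonometric polynomial $f$ with*
$$\|f\|_\infty\le Cd,\qquad\|f\|_{\mathcal B}\le Cd^{3/2}, \tag{2}$$
*and a probability measure $\nu$ on $\mathbb B$, such that $\int|g-u_f|\,d\nu\le\epsilon_0$ implies $\|g\|_{\mathcal B}\ge2^{cd}$. If such a $g$ is a two-layer network, then its width or the modulus of one of its weights is at least $2^{cd}$.*

*(b) There are trigonometric polynomials $f_d$ satisfying (2) with the following property. If ReLU networks $g_d$ of size polynomial in $d$ satisfy $\sup_{\mathbb B}|g_d-u_{f_d}|\le\epsilon_0$ for all $d\ge C$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

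*(c) There is a finite set $\mathcal F$ of functions with $\|f\|_\infty+\operatorname{Lip}(f)\le Cd$ with the following property. Suppose an adaptive randomized algorithm returns $u_f(0)$ to within $\epsilon_0$, with probability at least $2/3$, for each $f\in\mathcal F$. Then it uses at least $2^{cd}$ values of $f$ in the worst case.*

*For all these right-hand sides, solutions exist and satisfy $\|u_f\|_\infty\le C$. The conclusions hold for every choice of solution.*

The excluded case behaves differently in all three respects. The following statement uses standard methods, and we include it to complete the dichotomy.

**Proposition 3 (The quadratic case).** *Let $\varphi(s)=s^2/2$, $B\ge1$, $0<\epsilon\le\frac12$ and $\Gamma=dB/\epsilon$.*

*(a) If $\|f\|_{\mathcal B}\le B$, then on $\mathbb B$ the solution is uniformly within $\epsilon$ of a function of Barron norm $\exp(O(\log^2\Gamma))$.*

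*(b) If $\|f\|_{\mathcal B}\le B$, then on $\Omega$ it is uniformly within $\epsilon$ of a ReLU network of size $\Gamma^{O(1)}$.*

*(c) If $\|f\|_\infty\le B$, then $O(B^2/\epsilon^2)$ random values of $f$ determine $u_f(0)$ to within $\epsilon$ with probability at least $2/3$.*

For uniformly convex Lagrangians, as in [18], hardness begins almost as soon as the solution can be of order one.

**Theorem 4 (Small right-hand sides).** *Let $\varphi$ be as in Theorem 2, with $0<\lambda\le\varphi''\le\Lambda$. There are $\epsilon_0,c,C>0$ such that for $d\ge C$:*

*(i) every bounded $f$ satisfies $\|u_f\|_\infty\le C\|f\|_\infty/\log d$;*

*(ii) for every integer $d'$ with $C\log d\le d'\le d$, parts (a) and (c) of Theorem 2 hold in dimension $d$, with $d'$ in place of $d$ in all the bounds.*

*Remark 1.* By Theorem 4, the zero network suffices when $\|f\|_\infty=o(\log d)$. The cost is superpolynomial once $\|f\|_\infty/\log d$ is allowed to tend to infinity, however slowly.

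*Remark 2.* Both theorems apply to $\varphi(s)=s^2/2+\delta(\sqrt{1+s^2}-1)$ for every $\delta>0$. This Lagrangian is analytic, and its Hessian lies between $I$ and $(1+\delta)I$.

*Remark 3.* Theorem 2 does not contradict [18], since we claim no lower bound for Lebesgue measure on the whole cube. It excludes guarantees that hold uniformly, or for every measure as in Barron's theorem.

*Remark 4.* Parts (a) and (c) are unconditional, while the lower bound from (b) assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We have not optimized any constant.

## 6 Proof of Main Result

The proof has two parts.

1. We show that a suitable right-hand side makes the solution reproduce the value function of any Lipschitz control problem of the form (3) below.
2. We choose control problems whose values are hard to represent or to compute.

### 6.1 Simulating Optimal Control

We estimate solutions by barriers, using the following comparison.

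**Lemma 1 (Comparison).** *Let $O\subseteq\Omega$ be open. Let $G$ be Lipschitz on $\bar\Omega$, with $-\operatorname{div}\sigma(\nabla G)\ge f+c$ in $O$ for some $c>0$. If $u\in\mathrm{Lip}_0(\Omega)$ and $u\le G$ on $\partial O$, then $\zeta=1_O(u-G)_+$ lies in $\mathrm{Lip}_0(\Omega)$ and*
$$\mathcal E(u-\zeta)\le\mathcal E(u)-c\int\zeta .$$

Along a minimizing sequence, these corrections $\zeta$ therefore tend to zero in $L^1$.

The value functions we use as barriers have kinks, and (1) may be singular where the gradient vanishes. One regularization handles both difficulties.

**Lemma 2 (Regularizing a first-order barrier).** *Let $\psi:\mathbb R\times\mathbb R^k\to\mathbb R$ have Lipschitz constant less than $Q$. Let $\mu>0$ and $r_\mu=\varphi'(Q)/\mu$. There is a Lipschitz function $g$ with $\psi-Qr_\mu\le g\le\psi$ such that:*

*(i) for almost every $X=(\rho,W)$, there is $X'$ with $|X'-X|\le r_\mu$ and $\nabla g(X)\in D^-\psi(X')$;*

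*(ii) for every $m\ge1$, the function $G(Y,W)=g(|Y|,W)$ on $\mathbb R^{m+1}\times\mathbb R^k$ satisfies, with $\rho=|Y|$,*
$$-\operatorname{div}\sigma(\nabla G)\ge\frac m\rho\,h(-\partial_\rho g,|\nabla_Wg|)-\mu(k+1).$$

For $V:\mathbb R^k\to[-1,1]$, define the value function
$$\mathcal V(z)=\sup\Big\{\int_0^1\Big(V(\gamma)-\tfrac14|\dot\gamma|^2\Big)ds\ :\ \gamma\in H^1([0,1];\mathbb R^k),\ \gamma(0)=z\Big\}. \tag{3}$$

**Theorem 5 (Simulation).** *Let $\varphi$ be as in Theorem 2, $K\ge1$ and $0<\epsilon<1$. There are reals $c_0,h_0$, positive reals $c_1,\eta,C$ and $\ell\le1/(10K)$, integers $N,D$, and a polynomial $\Pi$, all depending only on $(\varphi,K,\epsilon)$, with the following property.*

*Let $k\ge1$, $d\ge Dk$ and $m=d-k-1$. Let $V:\mathbb R^k\to[-1,1]$ be $K$-Lipschitz. For $(y,w)\in\mathbb R^{m+1}\times\mathbb R^k$, put*
$$f(y,w)=m\,\Pi(E(y))\,\big(h_0+\eta V(w/\ell)\big),\qquad E(y)=\prod_{i=1}^{m+1}\cos^{2N}(\pi y_i). \tag{4}$$
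*Then solutions exist. Each satisfies $\|u_f\|_\infty\le C$ and*
$$|u_f(0,\ell z)-c_0-c_1\mathcal V(z)|\le c_1\epsilon\qquad\text{for }|z|\le K .$$

These three statements are proved in Appendix A.

### 6.2 From Optimal Control to Lower Bounds

A *$q$-local problem* is an average $\Phi$ of functions $\{\pm1\}^k\to[-1,1]$, each depending on at most $q$ variables. The variables are divided into inputs $\xi$ and witnesses $\beta$. We set $\operatorname{val}(\xi)=\max_\beta\Phi(\xi,\beta)$.

We encode witnesses at a short length scale, so that the controller can change them cheaply. We encode inputs at a long scale, so that it cannot.

**Lemma 3 (Encoding local problems).** *For every $q$ and $0<\epsilon<1$ there are $c_0\in\mathbb R$ and $c_1,C,D>0$, depending only on $(\varphi,q,\epsilon)$, with the following property. For every $q$-local problem in $k$ variables and every $d\ge Dk$, there are a trigonometric polynomial $f$ satisfying (2) and points $x(\xi)\in\mathbb B$ such that*
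$$|u_f(x(\xi))-c_0-c_1\operatorname{val}(\xi)|\le c_1\epsilon\quad\text{for all }\xi .$$
*Each coordinate of $x(\xi)$ depends on at most one bit of $\xi$.*

Part (a) uses a problem whose value cannot be detected by product functions. Expectations in the next lemma are over uniformly random inputs.

**Lemma 4.** *There are absolute constants $q,C$ such that for each $n\ge8$ there is a $q$-local problem with at most $Cn$ variables, with inputs $\xi=(\alpha,\alpha')$, satisfying $\mathbb E\operatorname{val}\le0.6$. Moreover, there is a function $Z\ge0$, supported on $\{\operatorname{val}=1\}$, with $\mathbb EZ\ge1$ and*
$$\big|\mathbb E\big[(Z-1)\,g_1(\alpha)g_2(\alpha')\big]\big|\le2^{-n}$$
*for all complex functions with $|g_1|,|g_2|\le1$.*

Part (b) uses the following form of the PCP theorem.

**Theorem 6 (Assignment testers, Dinur [8]).** *There are absolute constants $q$ and $\gamma_0>0$ with the following property. For every satisfiable Boolean circuit there is a list of constraints, of length polynomial in the size of the circuit. Each constraint involves at most $q$ bits among the circuit's inputs and some auxiliary bits, and:*

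- *every accepted input extends to an assignment satisfying all constraints;*
- *if an input has relative Hamming distance at least $\delta$ from every accepted input, then every extension violates at least a fraction $\gamma_0\delta$ of them.*

Appendix B proves Lemmas 3 and 4 and deduces Theorem 2. Proposition 3 and Theorem 4 are proved in Appendices C and D.

## 7 Conclusion and Future Work

Among isotropic convex energies satisfying Assumption 1, only the Dirichlet energy has minimizers whose values are tractable in high dimension. Good conditioning makes the energy easy to decrease, but it does not stop the minimizer from solving hard optimization problems on sets of small volume.

Three questions remain. Our construction needs a source term, so it leaves open the case of $p$-harmonic functions and minimal graphs with simple boundary data. It would also be useful to have a classification without rotation invariance. Finally, one would like to know which error measures, between Lebesgue measure and the measure in Theorem 2(a), admit small networks.

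## References

1. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.
2. C. Beck, L. Gonon, A. Jentzen. Overcoming the curse of dimensionality in the numerical approximation of high-dimensional semilinear elliptic partial differential equations. arXiv:2003.00596.
3. L. Beznea, I. Cîmpean, O. Lupaşcu-Stamate, I. Popescu, A. Zărnescu. From Monte Carlo to neural networks approximations of boundary value problems. Preprint, 2022.
4. A. Cellina. Uniqueness and comparison results for functionals depending on $\nabla u$ and on $u$. *SIAM J. Optim.*, 2007.
5. Z. Chen, L. Huang, M. Yang, S. Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.
6. Z. Chen, J. Lu, Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. *NeurIPS*, 2021.
7. B. Davey. Parabolic theory as a high-dimensional limit of elliptic theory. *Arch. Ration. Mech. Anal.*, 2018.
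8. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
9. W. E, S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. *MSML*, 2021.
10. L. C. Evans. *Partial Differential Equations*, 2nd ed. AMS, 2010.
11. U. Feige, S. Jozeph. Universal factor graphs. *ICALP*, 2012.
12. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.
13. A. Guerra. On the sharp Hölder exponent in the De Giorgi–Nash–Moser theory. arXiv:2606.28244.
14. P. Grohs, L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. *IMA J. Numer. Anal.*, 2022.
15. M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. *SN Partial Differ. Equ. Appl.*, 2020.
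16. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
17. T. Marwah, Z. C. Lipton, A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. *NeurIPS*, 2021.
18. T. Marwah, Z. C. Lipton, J. Lu, A. Risteski. Neural network approximations of PDEs beyond linearity: a representational perspective. arXiv:2210.12101.
19. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. N. Rezaei, S. Wojtowytsch. The Barron-Lipschitz energy gap and depth separation phenomena in scientific machine learning. arXiv:2607.25905.
21. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
22. Y. Shi, Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.*, 2009.
23. S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100.
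24. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Proofs from Section 6.1: Simulating Optimal Control

Under Assumption 1, the map $P\mapsto\varphi(|P|)$ is convex and $C^1$, with gradient $\sigma$. Hence $\sigma$ is continuous and monotone. The function $h(t,r)=\partial_t\varphi(\sqrt{t^2+r^2})$ is continuous, odd and nondecreasing in $t$, and positive for $t>0$.

### A.1 Proof of Lemma 1

The function $(u-G)_+$ vanishes on $\partial O$, so $\zeta\in\mathrm{Lip}_0(\Omega)$. On $\{\zeta>0\}$ we have $u-\zeta=G$. By convexity,
$$\mathcal E(u)-\mathcal E(u-\zeta)\ge\int\big(\sigma(\nabla G)\cdot\nabla\zeta-f\zeta\big)\ge c\int\zeta .$$
For the last step, test the differential inequality with $(\zeta-s)_+$, which has compact support in $O$, and let $s\downarrow0$. ∎

### A.2 Proof of Lemma 2

On $\mathbb R^{k+1}$ define the convex $C^1$ function
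$$J(X)=\int_0^{|X|}(\varphi')^{-1}\big(\min\{\mu s,\varphi'(Q)\}\big)\,ds .$$
It satisfies
$$\sigma(\nabla J(X))=\min\{\mu|X|,\varphi'(Q)\}\frac X{|X|},\qquad\operatorname{div}\sigma(\nabla J)\le\mu(k+1). \tag{5}$$
Put $g(X)=\min_{X'}[\psi(X')+J(X-X')]$. The minimum is attained, because $J$ has slope $Q>\operatorname{Lip}\psi$ outside the ball of radius $r_\mu$.

At a minimizer $X'$ we have $\nabla J(X-X')\in D^-\psi(X')$. This vector has length less than $Q$, so $|X-X'|<r_\mu$. It follows that $\psi-Qr_\mu\le g\le\psi$. Where $g$ is differentiable, $\nabla g(X)=\nabla J(X-X')$ for every minimizer $X'$. This proves (i).

Next, the inequality $\operatorname{div}\sigma(\nabla\,\cdot)\le M$ passes from two Lipschitz functions $g_1,g_2$ to their minimum. Let $\zeta\ge0$ be a test function and $H=\min\{1,(g_2-g_1)_+/s\}$. Test the two inequalities with $\zeta H$ and $\zeta(1-H)$, and add them. Monotonicity gives $(\sigma(\nabla g_1)-\sigma(\nabla g_2))\cdot\nabla H\le0$, so
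$$\int\big[H\sigma(\nabla g_1)+(1-H)\sigma(\nabla g_2)\big]\cdot\nabla\zeta\ge-M\int\zeta .$$
Now let $s\downarrow0$.

Take a dense sequence $(X_j)$ and set $g_n=\min_{j\le n}[\psi(X_j)+J(\cdot-X_j)]$. Fix a point $X$ where $g$ and all the $g_n$ are differentiable. The centers attaining $g_n(X)$ form a bounded minimizing sequence, and its limit points are minimizers. Hence $\nabla g_n(X)\to\nabla g(X)$. By (5) and bounded convergence,
$$\operatorname{div}\sigma(\nabla g)\le\mu(k+1)\quad\text{on }\mathbb R^{k+1}. \tag{6}$$

Finally, let $\zeta\ge0$ be a test function on $\mathbb R^{m+1+k}$, and let $\bar\zeta(\rho,W)$ be its average over $|Y|=\rho$. Then
$$\int\sigma(\nabla G)\cdot\nabla\zeta=|\mathbb S^m|\int_{\rho>0}\sigma(\nabla g)\cdot\big[\nabla(\rho^m\bar\zeta)-m\rho^{m-1}\bar\zeta\,e_\rho\big]\,d\rho\,dW .$$
The function $\rho^m\bar\zeta$, extended by zero to $\rho<0$, is Lipschitz, so (6) applies to it. Since $-\sigma(\nabla g)\cdot e_\rho=h(-\partial_\rho g,|\nabla_Wg|)$, we obtain (ii). ∎

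### A.3 Proof of Theorem 5

We choose the constants in the order $\eta,\mu,\theta,\Pi_0,N,D$. None of them depends on $k$, $d$ or $V$, and neither do the constants in $O(\cdot)$ and $o(\cdot)$.

**Step 1: Expanding the flux.** Since $a$ is not constant, there is $s_0>0$ with $a'(s_0)\ne0$. Choose $t_0=\pm s_0$ so that $a'(s_0)t_0<0$, and put
$$h_0=h(t_0,0),\qquad\kappa_1=\varphi''(s_0)>0,\qquad\kappa_2=-\frac{a'(s_0)t_0}{2s_0}>0 .$$
Then $|h_0|=\varphi'(s_0)$. Near $(t_0,0)$, the function $h$ is $C^1$ in $(t,r^2)$, so
$$h(t,r)=h_0+\kappa_1(t-t_0)-\kappa_2r^2+o(|t-t_0|+r^2). \tag{7}$$

**Step 2: The value function.** For $0\le\tau\le1$, let $v(\tau,z)$ be given by (3) with time interval $[0,\tau]$. Extend it by $0$ for $\tau<0$ and by $\mathcal V(z)$ for $\tau>1$.

Translating paths shows that $v$ is $K$-Lipschitz in $z$. Truncating them, or prolonging them at rest, shows that it is $1$-Lipschitz in $\tau$. Also $|v|\le1$.

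For $0<\tau<1$, $v$ is a viscosity solution of $\partial_\tau v=|\nabla v|^2+V$ (cf. [10, Chapter 10]). That is,
$$\pm\big(p_0-|p|^2-V(z)\big)\ge0\qquad\text{for }(p_0,p)\in D^\mp v(\tau,z). \tag{8}$$
To check this, use the dynamic programming identity
$$v(\tau,z)=\sup_\gamma\Big[\int_0^s\big(V(\gamma)-\tfrac14|\dot\gamma|^2\big)+v(\tau-s,\gamma(s))\Big]$$
and let $s\downarrow0$. For $D^-v$, take $\dot\gamma=2p$. For $D^+v$, the Lipschitz bound gives $\int_0^s|\dot\gamma|^2=O(s)$ on nearly optimal paths, and we use $p\cdot\dot\gamma-\frac14|\dot\gamma|^2\le|p|^2$.

**Step 3: First-order barriers.** For small $\eta>0$, let $\delta=\eta^2$ and $\ell_0=\sqrt{\kappa_2\eta}/\kappa_1$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[1,2]$ and to $0$ outside $[1-\delta,2+\delta]$. Put
$$F(\rho,W)=\chi(\rho)\big(h_0+\eta V(W/\ell_0)\big).$$

Choose $\Theta_\pm\in C^1(\mathbb R)$ with $\Theta_\pm(-2)=\pm2\delta$ and $|\Theta_\pm'|\le2s_0$, such that:

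- $\pm(\Theta_\pm'-t_0)\ge\epsilon\eta/(2\kappa_1)$ on $[0,1]$, with equality on $[\delta,1-\delta]$;
- $\Theta_\pm'=\pm2s_0$ on $[-\delta,0]\cup[1,1+\delta]$;
- $\pm\Theta_\pm'\ge\delta$ outside $[0,1]$, with equality outside $[-2\delta,1+2\delta]$.

With $\tau=2-\rho$, define on $\mathbb R^{k+1}$
$$\psi_\pm(\rho,W)=\Theta_\pm(\tau)+\frac\eta{\kappa_1}v(\tau,W/\ell_0)\pm\eta\big(\sqrt{1+|W|^2}-1\big).$$

We claim that for each sufficiently small $\eta$ there is $\theta_0>0$ such that
$$\pm\big(h(t,r)-F(X)\big)\ge\theta_0\quad\text{whenever }(-t,P)\in D^\mp\psi_\pm(X),\ \ r\ge0,\ \ \big|r-|P|\big|\le\eta. \tag{9}$$
(The freedom in $r$ is used only in Appendix D.)

In this situation there is $(p_0,p)\in D^\mp v(\tau,W/\ell_0)$, with $|p_0|\le1$ and $|p|\le K$, such that
$$t=\Theta'_\pm(\tau)+\eta p_0/\kappa_1,\qquad r=\sqrt{\eta/\kappa_2}\,|p|+O(\eta).$$
We treat the upper sign; the lower sign is symmetric. There are three cases.

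- If $0<\tau<1$, then $\chi=1$. Monotonicity of $h$, (7) and (8) give
$$h(t,r)\ge h_0+\eta\big(p_0+\tfrac\epsilon2-|p|^2\big)+o(\eta)\ge F(X)+\tfrac{\epsilon\eta}4 .$$
- If $\tau\in[-\delta,0]\cup[1,1+\delta]$, then $h(t,r)=\varphi'(2s_0)+o(1)$, whereas $|F|\le\varphi'(s_0)+\eta$.
- Otherwise $F=0$ and $p_0=0$, so $h(t,r)\ge\min_{0\le r'\le1}h(\delta,r')>0$.

This proves (9).

Fix $\eta\le1$ so small that, in addition, $\operatorname{Lip}\psi_\pm<Q:=3s_0$, $\varphi'(s_0)+\eta<\varphi'(2s_0)$, and for $|z|\le K$,
$$\Big|\psi_\pm(0,\ell_0z)-t_0-\frac\eta{\kappa_1}\mathcal V(z)\Big|\le\frac{\epsilon\eta}{2\kappa_1}+O(\eta^2)\le\frac{\epsilon\eta}{\kappa_1}-\delta. \tag{10}$$
The Lipschitz constant of $F$ is bounded independently of $k$ and $V$. Fix $\mu$ so large that $Qr_\mu\le\delta$ and $r_\mu\operatorname{Lip}F\le\theta_0/2$.

**Step 4: The right-hand side.** Choose $0<\theta\le\theta_0/4$ so small that $\varphi'(s_0)+\eta+2\theta<\varphi'(2s_0)$ and
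$$\int_4^\infty(\varphi')^{-1}(2\theta e^{-\rho})\,d\rho\le\delta. \tag{11}$$
The last condition in Assumption 1 makes this possible.

For an integer $N$, let $R=1/(\pi\sqrt N)$ and rescale by $(y,w)=R(Y,W)$ and $u=RU$. The rescaled problem has the same $\varphi$. Its right-hand side is $\tilde f=Rf$, and its domain $\tilde\Omega$ is a cube of half-side $1/(2R)$. From now on $\rho=|Y|$.

We have $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$, and $\cos s\ge e^{-(s^2+s^4)/2}$ for $|s|\le1$. Hence
$$E\le e^{-\rho^2}\ \text{ on }\tilde\Omega,\qquad E\ge e^{-\rho^2-\rho^4/N}\ \text{ if }\rho\le\sqrt N. \tag{12}$$

Define $\chi_0$ on $[0,1]$ by $\chi_0(e^{-\rho^2})=\chi(\rho)/\rho$. It is continuous and vanishes near both endpoints. For any $\theta'>0$, Weierstrass's theorem applied to $\chi_0(s)/s$ gives a polynomial $\Pi_0$ with $|\Pi_0(s)-\chi_0(s)|\le\theta's$ on $[0,1]$.

For $\rho\ge3$, we get $|\rho\Pi_0(E)|\le\theta'\rho e^{-\rho^2}\le\theta'e^{-\rho}$. For $\rho\le3$,
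$$|\rho\Pi_0(E)-\chi(\rho)|\le3\theta'+3\,|\chi_0(E)-\chi_0(e^{-\rho^2})| .$$
By (12), the last term tends to $0$ as $N\to\infty$, uniformly in the dimension.

Take $\Pi=\Pi_0/R$ and $\ell=R\ell_0$ in (4). Choosing $\theta'$ small and then $N$ large gives
$$\Big|\frac\rho m\tilde f-F\Big|\le\theta e^{-\rho}\quad\text{on }\tilde\Omega. \tag{13}$$
Enlarge $N$ so that also $\ell\le1/(10K)$, $1/(2R)>4$, and
$$\eta\Big(\frac1{2R}-1\Big)\ge8s_0+\frac\eta{\kappa_1}. \tag{14}$$

**Step 5: Existence and an a priori bound.** Choose $\bar F\in C^1[0,\infty)$ with $2\theta e^{-\rho}\le\bar F\le\varphi'(2s_0)$, equal to the upper bound on $[0,3]$ and to the lower bound on $[4,\infty)$. By (13), there are constants $c',C'>0$ with
$$|\rho\tilde f/m|\le(1-c')\bar F,\qquad|\bar F'|\le C'\bar F.$$

Let $\bar U(\rho)=\int_\rho^\infty(\varphi')^{-1}(\bar F)$. Then
$$-\operatorname{div}\sigma(\nabla\bar U)=\frac m\rho\bar F+\bar F'\ge|\tilde f|+\Big(\frac{c'm}\rho-C'\Big)\bar F .$$
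For $D\ge4$ we have $m\ge d/2$ and $\rho\le\sqrt d/(2R)$, so $m/\rho\ge R\sqrt D$. For large $D$, the last term is therefore bounded below on $\tilde\Omega$ by a positive number.

Apply Lemma 1 with $O=\tilde\Omega$, once for each sign. It shows that truncating a competitor at $\pm\bar U$ does not increase its energy. So the energy is bounded below. A truncated minimizing sequence is bounded in $W^{1,1}$, since $\varphi$ grows at least linearly, and thus has an $L^1$ limit point. Hence solutions exist.

By Lemma 1 again, every solution $U$ is the limit of a minimizing sequence with $|U_n|\le\bar U$. In particular $|U|\le\bar U(0)$. By (11), $|U_n|\le\delta$ on $\{\rho=4\}$.

**Step 6: Comparison.** Let $G$ be obtained from $\psi_+$ by Lemma 2, and let $O=\tilde\Omega\cap\{\rho<4\}$. By Lemma 2, (9) and (13), in $O$ we have
$$-\operatorname{div}\sigma(\nabla G)\ge\frac m\rho\Big(F+\frac{\theta_0}2\Big)-\mu(k+1)\ge\tilde f+\frac{m\theta_0}{16}-\mu(k+1).$$
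This is at least $\tilde f+1$ once $D$ is large, because $m\ge Dk/2$.

A point of $\partial O$ is of one of two kinds. Either $\rho=4$, and then $G\ge\psi_+-\delta\ge\delta\ge U_n$. Or it lies on $\partial\tilde\Omega$ with $|W|\ge1/(2R)$, and then $G\ge0=U_n$ by (14).

Lemma 1 gives $U\le G\le\psi_+$ almost everywhere in $O$. The same argument for $-U$, $-\tilde f$ and $-\psi_-$ gives $U\ge\psi_-$. The barriers are continuous, so both bounds hold at every point of $O$.

By (10), the theorem follows with $c_0=Rt_0$ and $c_1=R\eta/\kappa_1$. ∎

## B Proofs from Section 6.2: From Optimal Control to Lower Bounds

We first record two properties of $E$. We can write $E(y)=\mathbb E\,e^{2\pi i\omega\cdot y}$, where the $\omega_i$ are independent centered binomial variables in $\{-N,\dots,N\}$ with variance $N/2$. So the Fourier coefficients of $E$ are nonnegative and sum to $1$. Also $|\nabla E|\le2\pi\sqrt{N/2}$.

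### B.1 Proof of Lemma 3

Extend $\Phi$ multilinearly to $[-1,1]^k$. Let $\iota_j$ be $1/k$ plus the fraction of terms that involve variable $j$. Then
$$|\partial_j\Phi|\le\iota_j\le2,\qquad\sum_j\iota_j\le q+1 .$$

Put $b=\epsilon/6$ and $A=\pi\sqrt{q+1}/b$. Take the constants of Theorem 5 for $K=4A\sqrt{q+1}$ and accuracy $\epsilon/2$. Let $A_j=A$ for witnesses and $A_j=1/A$ for inputs. Choose
$$\omega_j\in2\pi\ell\,\mathbb N\ \cap\ \big[A_j\iota_j^{-1/2},\,2A_j\iota_j^{-1/2}\big].$$
This is possible because $2\pi\ell\le1/(A\sqrt2)$.

Define $V(z)=\Phi(\cos\omega_1z_1,\dots,\cos\omega_kz_k)$. It is $K$-Lipschitz. In the input coordinates alone, its Lipschitz constant is at most $2\sqrt{q+1}/A\le b$.

Let $z(\xi)$ have coordinate $\pi/\omega_j$ at each input with $\xi_j=-1$, and $0$ elsewhere. Then $|z(\xi)|\le\pi A\sqrt{q+1}\le K$.

Starting from $z(\xi)$, an optimal witness is reached within distance $\pi\sqrt{q+1}/A=b$. Traveling there at unit speed and then resting gives
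$$\mathcal V(z(\xi))\ge\operatorname{val}(\xi)-2b-b/4 .$$
Conversely, a multilinear function on a cube is maximal at a vertex. So every path from $z(\xi)$ satisfies $V(\gamma(s))\le\operatorname{val}(\xi)+b\|\dot\gamma\|_{L^2}$. It follows that $\mathcal V(z(\xi))\le\operatorname{val}(\xi)+b^2$.

Theorem 5 now gives the stated estimate at $x(\xi)=(0,\ell z(\xi))\in\mathbb B$.

By the choice of $\omega_j$, the function (4) is a trigonometric polynomial on $\Omega$. The Fourier coefficients of $\Pi(E)$ have absolute sum $O(1)$, and those of $V(\cdot/\ell)$ have absolute sum at most $2^q$. Each frequency of $f$ has $y$-components of size $O(1)$. It has at most $q$ nonzero $w$-components, each of size $O(\sqrt k)$. So it has length $O(\sqrt d)$, which proves (2). ∎

### B.2 Proof of Lemma 4

Let $M=32n$. For each $j\le M$, let $T_j(\beta)$ be the product of four coordinates of $\beta\in\{\pm1\}^n$, with all indices drawn independently and uniformly. Put
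$$\mathcal S=\Big\{S\subseteq[M]:\prod_{j\in S}T_j\equiv1\Big\}.$$

A set of size $s$ can lie in $\mathcal S$ only if its $4s$ indices split into equal pairs. This has probability at most $(4s-1)!!\,n^{-2s}\le(4s/n)^{2s}$. Moreover,
$$\sum_{1\le s\le n/10^4}\binom Ms\Big(\frac{4s}n\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{512e}{10^4}\Big)^s<1 .$$
So we can fix the $T_j$ so that every nonempty $S\in\mathcal S$ has $|S|>n/10^4$.

Let $b=10^6$. The inputs are blocks $\alpha_j,\alpha_j'\in\mathbb F_2^b$ for $j\le M$, with bits identified with signs. Set
$$e_j=(-1)^{\alpha_j\cdot\alpha_j'},\qquad\Phi=\frac1M\sum_je_jT_j(\beta),\qquad Z=\sum_{S\in\mathcal S}\prod_{j\in S}e_j .$$

For fixed $\beta$, the terms of $\Phi$ are independent signs whose means have modulus $2^{-b}\le\frac14$. Hoeffding's inequality and a union bound give
$$\Pr[\operatorname{val}\ge\tfrac12]\le2^ne^{-M/32}=(2/e)^n\le0.1 .$$
Hence $\mathbb E\operatorname{val}\le0.6$.

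By linear duality over $\mathbb F_2$, $Z=|\mathcal S|$ if the system $T_j(\beta)=e_j$ is solvable, and $Z=0$ otherwise. Each term of $Z$ has positive mean, so $\mathbb EZ\ge1$.

Finally, the matrix $\big((-1)^{\alpha_j\cdot\alpha_j'}\big)$ has order $2^b$ and operator norm $2^{b/2}$. Taking tensor products gives
$$\Big|\mathbb E\Big[g_1(\alpha)g_2(\alpha')\prod_{j\in S}e_j\Big]\Big|\le2^{-b|S|/2}.$$
The sum over nonempty $S\in\mathcal S$ is at most $2^{32n}2^{-50n}\le2^{-n}$. ∎

### B.3 Proof of Theorem 2

The constants $c_0,c_1,D$ differ between the three parts. At the end we take the smallest $\epsilon_0$. Existence and boundedness of solutions come from Theorem 5.

**(a)** Apply Lemma 3 with $\epsilon=1/20$ to the problem of Lemma 4. Take $n$ as large as the condition $d\ge Dk$ permits, so that $n$ is at least a constant multiple of $d$.

Let $\nu_0$ be the uniform law on inputs, and let $\nu_1=Z\nu_0/\mathbb EZ$. Let $\nu$ be the image of $(\nu_0+\nu_1)/2$ under $\xi\mapsto x(\xi)$.

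Suppose $\int|g-u_f|\,d\nu\le c_1/40$, and put $\tilde g(\xi)=(g(x(\xi))-c_0)/c_1$. Then $\int|\tilde g-\operatorname{val}|\,d\nu_i\le0.1$ for $i=0,1$. Therefore $\mathbb E[Z\tilde g]\ge0.9$ and $\mathbb E\tilde g\le0.7$.

Suppose also that $g=\sum_j\gamma_je^{i\omega_j\cdot x}$ on $\mathbb B$, with arbitrary real frequencies. On the points $x(\xi)$, each exponential is a function of $\alpha$ times a function of $\alpha'$. Lemma 4 gives
$$0.2\le\mathbb E[(Z-1)\tilde g]\le\frac{2^{-n}}{c_1}\Big(|c_0|+\sum_j|\gamma_j|\Big). \tag{15}$$
This proves the bound on $\|g\|_{\mathcal B}$.

Now let $g$ be a two-layer network whose width and weights are at most $S$, and let $L=S\sqrt d$. On $[-L,L]$, each function $\varsigma(\cdot+c_j)$ is $1$-Lipschitz and bounded by $3L$. Extend it by reflection to have period $4L$. By Parseval's identity and Cauchy–Schwarz, its Fourier coefficients have absolute sum $O(L)$. Thus (15) applies with $\sum|\gamma_j|=O(S^3\sqrt d)$, and $S\ge2^{cd}$.

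**(b)** Fix a code $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^{n'}$ with $2n\le n'=O(n)$, relative distance at least an absolute constant $\delta_0>0$, and a polynomial-size encoding circuit. A random linear code will do.

Consider the circuit that accepts $(\xi,\Psi,\beta_0)$ exactly when $\xi=\mathrm{Enc}(\Psi)$ and the $n$-bit string $\Psi$ describes a formula satisfied by the $n$-bit assignment $\beta_0$. Apply Theorem 6 to it. Let $\Phi$ be the fraction of satisfied constraints, with all variables other than $\xi$ treated as witnesses.

If $\Psi$ is satisfiable, then $\operatorname{val}(\mathrm{Enc}(\Psi))=1$. Otherwise, every circuit input beginning with $\mathrm{Enc}(\Psi)$ has relative distance at least $\delta_0/2$ from all accepted inputs. In that case $\operatorname{val}(\mathrm{Enc}(\Psi))\le1-\gamma$, where $\gamma=\gamma_0\delta_0/2$.

Pad the problem to $k=n^{C_0}$ variables, with $C_0$ an absolute integer. For each large $d$, let $f_d$ be given by Lemma 3, with $\epsilon=\gamma/8$ and the largest $n$ such that $Dn^{C_0}\le d$.

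Suppose $\sup_{\mathbb B}|g_d-u_{f_d}|\le c_1\gamma/8$. Then the values $g_d(x(\mathrm{Enc}(\Psi)))$ for satisfiable and for unsatisfiable $\Psi$ are separated by a gap of $c_1\gamma/2$.

On bounded inputs, a ReLU network of size $S$ is $2^{\operatorname{poly}(S,d)}$-Lipschitz in its weights and input. We may therefore round both to $\operatorname{poly}(S,d)$ bits and keep half the gap. A Boolean circuit of size $\operatorname{poly}(S,d)$ evaluates the rounded network exactly. If $S$ is polynomial in $d$, this gives polynomial-size circuits for satisfiability.

**(c)** Use Theorem 5 with $K=200$, $\epsilon=0.1$ and $k=\lfloor d/D\rfloor$. Let $V_0=0$. For $\beta\in\{\pm1\}^k$, let
$$V_\beta(z)=\Big(\frac2k\sum_j\beta_j\cos(100\sqrt k\,z_j)-1\Big)_+ .$$
These functions are $200$-Lipschitz, with values in $[0,1]$. Let $\mathcal F$ consist of the corresponding right-hand sides $f_0$ and $f_\beta$ from (4). The bound on $\nabla E$ gives $\|f\|_\infty+\operatorname{Lip}(f)\le Cd$.

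Each $V_\beta$ attains the value $1$ within distance $\pi/100$ of the origin. So $\mathcal V_\beta(0)\ge0.9$, while $\mathcal V_0(0)=0$. Therefore
$$u_{f_\beta}(0)-u_{f_0}(0)\ge0.7c_1 .$$
An algorithm with accuracy $c_1/4$ must thus distinguish $f_\beta$ from $f_0$.

For fixed $z$ and uniformly random $\beta$, Hoeffding's inequality gives $\Pr[V_\beta(z)\ne0]\le e^{-k/8}$. Run the algorithm on $f_0$ and on $f_\beta$ with the same random choices. If it makes at most $T$ queries, the two runs differ with probability at most $Te^{-k/8}$. By correctness, they differ with probability at least $1/3$. Hence $T\ge e^{k/8}/3$. ∎

## C Proof of Proposition 3

Let $P_t$ be the Dirichlet heat semigroup on $\Omega$, so that $u=\int_0^\infty P_tf\,dt$. It acts by applying $e^{t\Delta}$ to the extension obtained by odd reflection in the faces.

**(c)** Comparison with $(\frac14-x_1^2)/2$ shows that the Green measure of any point has mass at most $1/8$. Sampling from it gives an unbiased estimator of $u(0)$, bounded by $B/8$. Apply Chebyshev's inequality.

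**(b)** We have $\|P_tf\|_\infty\le B\min\{1,Ce^{-\pi^2t}\}$. So restricting the integral to $\epsilon/(8B)\le t\le C\log\Gamma$ costs at most $\epsilon/4$. Moreover,
$$P_tf(x)=\sum_\omega\hat f(\omega)\prod_ie_{\omega_i}(t,x_i),$$
where $e_j(t,\cdot)$ is the one-dimensional Dirichlet evolution of $e^{2\pi ijx}$. Each factor is bounded by $1$ and is $t^{-1/2}$-Lipschitz.

Sample $t$ uniformly, and $\omega$ with probability proportional to $|\hat f(\omega)|$. The truncated integral becomes the mean of a random product whose size and Lipschitz constant are $\Gamma^{O(1)}$. Apply Hoeffding's inequality on a grid of $\Gamma^{O(d)}$ points. It shows that some average of $\Gamma^{O(1)}$ samples has uniform error at most $\epsilon/4$.

Replace each factor by a piecewise linear interpolant, and multiply using the ReLU networks of [24]. Accuracy $\Gamma^{-C}$ in each operation suffices, so the total size is $\Gamma^{O(1)}$.

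**(a)** Let $t_1=1/(C\log\Gamma)$ and write $u=\int_0^{t_1}P_tf\,dt+P_{t_1}u$.

The diffusion generated by $\Delta$, started in $\mathbb B$, leaves $\Omega$ by time $t_1$ with probability at most $2de^{-1/(64t_1)}$. For large $C$, the first term is therefore within $\epsilon/2$ on $\mathbb B$ of $\int_0^{t_1}e^{t\Delta}f\,dt$, where $f$ is extended periodically. This function has Barron norm at most $B$.

The second term is $e^{t_1\Delta}$ applied to a function bounded by $B$. It is thus entire, and bounded by $Be^{1/(4t_1)}=\Gamma^{O(1)}$ on the unit ball of $\mathbb C^d$. So its Taylor polynomial of some degree $n=O(\log\Gamma)$ has error at most $\epsilon/2$ on $\mathbb B$.

That polynomial has at most $(d+1)^n$ monomials, each in at most $n$ variables. Cauchy's estimate on polydiscs of radius $n^{-1/2}$ bounds its coefficients by $\Gamma^{O(1)}n^{n/2}$. Replace each variable by a fixed smooth periodic function that agrees with it on $[-\frac14,\frac14]$. By submultiplicativity, the result has Barron norm at most
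$$\Gamma^{O(1)}n^{n/2}(Cd)^n=\exp(O(\log^2\Gamma)).\qquad∎$$

## D Proof of Theorem 4

Here $\lambda\le a\le\Lambda$. So $\sigma$ is Lipschitz, with $\lambda I\le D\sigma\le\Lambda I$ away from the origin.

**(i)** Let $b=\log d$ and $S(x)=d^{-1}\sum_i\cosh(bx_i)$. On $\Omega$,
$$1\le S\le\sqrt d,\qquad D^2S\ge0,\qquad\Delta S=b^2S,\qquad|\nabla S|^2\le b^2S/\sqrt d .$$
For large $d$ and every matrix $\lambda I\le A\le\Lambda I$, it follows that
$$\operatorname{tr}(A\,D^2\log S)\ge\lambda b^2-\Lambda b^2/\sqrt d\ge\lambda b^2/2 .$$
Hence the nonnegative function
$$G=\frac{3\|f\|_\infty}{\lambda b^2}\Big(\frac b2-\log S\Big)$$
satisfies $-\operatorname{div}\sigma(\nabla G)\ge\frac32\|f\|_\infty$. For $f\ne0$, Lemma 1 gives $|u_f|\le G\le3\|f\|_\infty/(2\lambda\log d)$.

**(ii)** We show that Theorem 5 remains valid when (4) is formed in the first $d'$ coordinates, with $m=d'-k-1$, provided $d'\ge D(k+\log d)$. The remaining coordinates of the evaluation point are $0$. Appendix B then applies with $k$ a constant multiple of $d'$. We may assume $d'<d$.

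Steps 1–5 of Appendix A.3 are unchanged, with $d'$ in place of $d$. In Step 6 we must also control the additional faces. Let $X''$ denote the remaining rescaled coordinates, and put
$$H(X'')=\frac\eta b\log\sum_i2\cosh(bX_i''),\qquad b=\frac{\log(2d)}\eta .$$
This function is convex, and
$$H\ge\eta\|X''\|_\infty,\qquad H(0)\le\delta,\qquad|\nabla H|\le\eta,\qquad\Delta H\le\log(2d).$$

Since $\varphi''\ge\lambda$, the kernel in Appendix A.2 satisfies $0\le D^2J\le(\mu/\lambda)I$. In the variables $(X,X'')$ we therefore have
$$\operatorname{div}\sigma\big(\nabla(J+H)\big)\le M:=\Lambda\big(\mu(k+1)/\lambda+\log(2d)\big).$$
Use this in place of (5) in the proof of Lemma 2. It gives
$$-\operatorname{div}\sigma\big(\nabla(G+H)\big)\ge\frac m\rho\,h(-\partial_\rho g,r)-M,\qquad r=|(\nabla_Wg,\nabla H)| .$$

We have $\big|r-|\nabla_Wg|\big|\le\eta$, so (9) applies. Also $M=O(k+\log d)$, so for large $D$ the right side is at least $\tilde f+1$ in $O$.

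On the new faces $H\ge\eta/(2R)$, so $G+H\ge0$ there by (14). On the rest of $\partial O$ the earlier inequalities persist, since $H\ge0$.

Lemma 1, applied with both signs, yields $\psi_--H\le U\le\psi_++H$ in $O$. The additional error $H(0)\le\delta$ is absorbed by the slack in (10). ∎
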